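# Stochastic Differential Equations and Moves of Bounded Length: An Arrhenius Bound with a Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function of $N$ real variables which grows at least quadratically and whose Hessian has norm at most $L$. We ask what the equation $d\xi=-\nabla f\,dt+\varepsilon\,dw$ achieves at a fixed temperature $T=\varepsilon^2/2$, with no assumption on the local minima of $f$.

We prove that the solution, observed at a random time, becomes nearly optimal against all moves of length $\rho$. No displacement of its law by at most $\rho$ lowers the free energy appreciably. No map that moves points by at most $\rho$, and compresses volume by at most $M$, is likely to lower $f$ by much more than $T\log M$. The time required is $e^{L\rho^2/8T}$ times a polynomial in $N$ and the other parameters.

A scheme using two function values per step attains the second property at a cost of $e^{L\rho^2/2T}$ times a polynomial. In the worst case every algorithm needs a number of evaluations exponential in $\min(N,L\rho^2/T)$.

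The proofs rest on two inequalities for semiconvex potentials whose constants do not depend on $N$. One is an HWI inequality without the additive curvature term. As applications we estimate the spectral gap from both sides, and we obtain global minimization in polynomial time for a class of chain-coupled functions in unknown orthonormal coordinates.

**Key words:** Global optimization, stochastic differential equations, Fokker–Planck operators, optimal transport.

## 1. Introduction

Let $f$ be a real function on $\mathbb R^N$, and suppose that we seek a point where $f$ is smallest. Aluffi-Pentini, Parisi and Zirilli [1] proposed to search along the trajectories of the Itô equation

$$d\xi=-\nabla f(\xi)\,dt+\varepsilon\,dw, \tag{1.1}$$

where $w$ is a standard Wiener process. We call $T=\varepsilon^2/2$ the temperature. They integrated (1.1) with a "random gradient" costing two values of $f$ per step. On a function with about $10^{10}$ local minimizers, their program found the global one in about $10^5$ evaluations. This raises a general question: what does (1.1) accomplish, for an arbitrary smooth $f$, in a time polynomial in $N$?

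The classical theory of cooling [2], [3], [4] keeps $f$ and $N$ fixed and lets time tend to infinity. The nonasymptotic bounds of [5], and the recent ones of [6], which cover finite differences, involve a logarithmic Sobolev constant that may be exponential in $N$. For global minimization in general this is unavoidable. Even approximate minimization over one ball needs exponentially many evaluations [7].

Polynomial bounds are known for special classes. These include small uniform perturbations of benign functions [8] and block-separable functions [9]. If $f$ is strongly convex outside a ball of radius $R$, sampling costs $e^{O(LR^2/T)}$ times a polynomial [10]. In the many-variable test problems of [1], however, the local minima fill a region of radius proportional to $\sqrt N$.

Without structure of this kind, the available guarantee is that of Balasubramanian, Chewi, Erdogdu, Salim and Zhang [11]: the relative Fisher information becomes small. This corresponds to a small gradient, and [11] asks whether there is an analogue of second-order stationarity. Cheng, Wang, Zhang and Zhu [12] ask what corresponds to a local minimum. They obtain conditional mixing on sets where a functional inequality is assumed. See [13] for related work on discrete chains.

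We show that (1.1) does more than reach a stationary point or a local minimum. Suppose that $\|\nabla^2f\|\le L$ and that $f$ grows at least quadratically. Then the time-averaged law approximately minimizes the free energy over a whole ball of prescribed radius $\rho$ around itself, in the distance $W_\infty$, across any barriers inside that ball. The price is an Arrhenius factor $e^{L\rho^2/8T}$, whose exponent involves neither the dimension nor the number of minima. In particular the diffusion matches every local search that chooses among polynomially many moves of bounded length, without being told the moves.

The main tool is a counterpart of the HWI inequality of Otto and Villani [14], proved by McCann's displacement interpolation [15]. Density bounds along such interpolations have been used before to prove local Poincaré inequalities [16] and to compare Wasserstein distances with Sobolev norms [17, §5.5]. Transport distances are related to perimeters in [18]. Dimension-free factors $e^{CL\rho^2/T}$ also occur in Wang's Harnack inequality, and in the resulting logarithmic Sobolev inequality on spaces of diameter $\rho$ [19]. Here $\rho$ is the length of a move, and the measure may be spread over a much larger region.

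Section 2 states the main results, and Section 3 proves the basic estimates. Section 4 concerns the first nonzero eigenvalue of the Fokker–Planck operator. Section 5 treats numerical integration, Section 6 the lower bound, and Section 7 test problems.

## 2. The method and the main results

Let $f\in C^2(\mathbb R^N)$. We assume that, for all $x$,

$$\|\nabla^2f(x)\|\le L, \tag{2.1}$$

$$f(x)\ge f(x_0)+\tfrac m2|x-x_0|^2-b, \tag{2.2}$$

where $x_0$ is a given point, $0<m\le L$ and $b\ge0$. We solve (1.1) with constant $\varepsilon$, taking $\xi(0)$ Gaussian with mean $x_0$ and covariance $(T/L)\,\mathrm{Id}$. Put

$$K=1+\frac bT+\frac N2\log\frac Lm,\qquad B(\rho)=\exp\Big(\frac{L\rho^2}{8T}\Big).$$

The equilibrium law is $\mu=Z^{-1}e^{-f/T}dx$. For a probability measure $\nu=g\mu$ let

$$H(\nu)=\int g\log g\,d\mu,\qquad I(\nu)=4\int|\nabla\sqrt g|^2d\mu,\qquad F(\nu)=TH(\nu)-T\log Z .$$

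We set $H(\nu)=\infty$ if $\nu$ has no density. The free energy $F$ is the mean of $f$ minus $T$ times the differential entropy. We write $W_\infty(\nu,\nu')\le\rho$ when $\nu$ and $\nu'$ have a coupling concentrated on $\{|x-y|\le\rho\}$.

**Definition 2.1.** A *rule of reach $\rho$ and compression $M$* is a Borel map $S:\mathbb R^N\to\mathbb R^N$ such that $|S(x)-x|\le\rho$ for all $x$, and $\operatorname{vol}(S^{-1}A)\le M\operatorname{vol}(A)$ for all Borel sets $A$.

For example, take any $M$ volume-preserving maps of reach $\rho$, such as translations, and choose one of them at each $x$. The resulting rule has compression $M$. The choice may use complete knowledge of $f$.

**Theorem 2.1.** *Assume (2.1), (2.2). Let $\tau$ be uniform on $[t,2t]$ and independent of $\xi$, and let $\nu$ be the law of $X=\xi(\tau)$. For any $\rho>0$ put*

$$\Lambda^2=\frac{K\rho^2B(\rho)}{Tt}.$$

*(i) For every probability measure $\nu'$ with $W_\infty(\nu,\nu')\le\rho$,*

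$$F(\nu)\le F(\nu')+T\big(\sqrt2\,\Lambda+\tfrac12\Lambda^2\big).$$

*(ii) For every rule $S$ of reach $\rho$ and compression $M$, and every $c>0$,*

$$\mathbb P\{f(S(X))\le f(X)-c\}\le\Big(\sqrt{Me^{-c/T}}+\tfrac12\Lambda\Big)^2 .$$

**Remark 2.1.** An exact sample from $\mu$ satisfies (ii) with $\Lambda=0$. Thus $X$ resists improvement at distance $\rho$ almost as well as an equilibrium sample is guaranteed to, although reaching equilibrium may take exponentially longer. The dependence on $M$ cannot be dropped, since even an equilibrium sample is improved by a descent step.

**Definition 2.2.** A random point $X$ is *$(\rho,\eta)$-stable* at temperature $T$ if

$$\mathbb P\{f(S(X))\le f(X)-c\}\le 2Me^{-c/T}+\eta$$

for all $M$, all $c>0$, and all rules $S$ of reach $\rho$ and compression $M$.

**Theorem 2.2.** *There are absolute constants $C,c_0,c_1>0$ such that the following hold for all $N,L,T,\rho$.*

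*(i) Assume (2.1), (2.2), and let $0<\eta<1$. The random-gradient scheme (5.1) returns a $(\rho,\eta)$-stable point using at most*

$$C\,N^6K^6\,(1+L\rho^2/T)^4\,\eta^{-8}\,e^{L\rho^2/2T}$$

*values of $f$.*

*(ii) Suppose that a randomized algorithm returns a $(\rho,1/8)$-stable point for every smooth $f$ satisfying (2.1), (2.2) with $x_0=0$, $m=c_0L$, $b=2NT$. If it evaluates $f$, together with any of its derivatives, at no more than $n$ points, then*

$$n+1\ge\tfrac14\exp\big(c_1\min(N,\,L\rho^2/T)\big).$$

On the class in (ii), therefore, $(\rho,1/8)$-stable points can be found with polynomially many evaluations if and only if $L\rho^2/T=O(\log N)$. Whenever any method does so, the discretization of (1.1) does too.

## 3. The basic estimates

The inequalities of this section and the next require only that $f\in C^2$ and

$$\nabla^2f\ge-L\,\mathrm{Id},\qquad Z<\infty. \tag{3.1}$$

For locally Lipschitz $\varphi$ we interpret $|\nabla\varphi(x)|$ as $\limsup_{y\to x}|\varphi(y)-\varphi(x)|/|y-x|$. This agrees with the usual meaning almost everywhere, and it bounds the derivative of $\varphi$ along every segment. We write $x_s=(1-s)x+sy$.

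We use the following facts on optimal transport [20, Theorems 6.2.4 and 6.2.7, Lemmas 5.5.3 and 7.2.1; see the proof of Proposition 9.3.9]. Let $\alpha_0,\alpha_1$ be compactly supported Lebesgue densities of equal mass, and let $1<q<\infty$.

- The optimal coupling for the cost $|x-y|^q$ is given by a map $y=Y(x)$.
- At $\alpha_0$-almost every point, $Y$ has an approximate differential $DY$, which is diagonalizable with positive eigenvalues.
- For each $s\in[0,1]$, the image of $\alpha_0$ under $x\mapsto x_s$ has a density $\alpha_s$, and $\alpha_s(x_s)\det((1-s)\mathrm{Id}+sDY(x))=\alpha_0(x)$ holds $\alpha_0$-almost everywhere.

Applying $1-s+s\lambda\ge\lambda^s$ to each eigenvalue $\lambda$ gives, almost everywhere for the optimal coupling,

$$\alpha_s(x_s)\le\alpha_0(x)^{1-s}\alpha_1(y)^s . \tag{3.2}$$

**Lemma 3.1.** *Assume (3.1). Let $g\mu$ and $g'\mu$ be finite measures having a coupling concentrated on $\{|x-y|\le\rho\}$. Let $r>\rho$ and $\theta>0$. Then there is a measure $\pi$ on $\{|x-y|\le r\}$, with marginals at most $g\mu$ and $g'\mu$ and mass at least $\int g\,d\mu-\theta$, such that*

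$$\int\frac{\psi(x_s)}{g(x)^{1-s}g'(y)^s}\,d\pi\le B(r)\int\psi\,d\mu \tag{3.3}$$

*for all $0<s<1$ and all Borel $\psi\ge0$.*

*Proof.* Restrict the given coupling to a compact set, losing mass at most $\theta/2$. Let $\alpha_0,\alpha_1$ be the Lebesgue densities of its marginals, and couple them optimally for the cost $|x-y|^q$. By optimality and Markov's inequality, the set $\{|x-y|>r\}$ has mass at most $(\rho/r)^q\int g\,d\mu$. Choose $q$ so that this is at most $\theta/2$, discard the set, and call the remaining measure $\pi$.

By (3.1), for $|x-y|\le r$,

$$f(x_s)-(1-s)f(x)-sf(y)\le\tfrac L2s(1-s)|x-y|^2\le\tfrac18Lr^2 .$$

Let $g_s$ be the density of $\alpha_s\,dx$ with respect to $\mu$. Then (3.2) gives

$$g_s(x_s)\le B(r)\,g(x)^{1-s}g'(y)^s\qquad \pi\text{-almost everywhere}.$$

The image of $\pi$ under $(x,y)\mapsto x_s$ is at most $g_s\mu$. Hence the left side of (3.3) is at most $B(r)\int_{\{g_s>0\}}(\psi/g_s)\,g_s\,d\mu$. ∎

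**Theorem 3.1.** *Assume (3.1). Let $\nu=g\mu$ be a probability measure with $\sqrt g$ locally Lipschitz and $H(\nu),I(\nu)$ finite. If $W_\infty(\nu,\nu')\le\rho$, then*

$$H(\nu)-H(\nu')\le\rho\sqrt{2B(\rho)I(\nu)}+\tfrac12\rho^2B(\rho)I(\nu). \tag{3.4}$$

*Proof.* We may assume $H(\nu')<\infty$, so that $\nu'=g'\mu$. Take $\pi$ from Lemma 3.1 and let $u=\sqrt g$. For $\pi$-almost every pair, $g(x)$ and $g'(y)$ are positive and finite. Define

$$\ell=\log\frac{g(x)}{g'(y)},\qquad p=\frac{g(y)}{g'(y)},\qquad z=r^2\int_0^1\frac{|\nabla u(x_s)|^2}{g(x)^{1-s}g'(y)^s}\,ds .$$

The bound on the second marginal of $\pi$, and (3.3), give respectively

$$\int p\,d\pi\le1,\qquad\int z\,d\pi\le\tfrac14r^2B(r)I(\nu). \tag{3.5}$$

Since $g(x)^{1-s}g'(y)^s=g(x)e^{-s\ell}$, the Cauchy–Schwarz inequality along the segment yields

$$u(x)\le u(y)+\Big(z\,g(x)\int_0^1e^{-s\ell}ds\Big)^{1/2}.$$

Dividing by $u(x)$, we obtain

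$$1\le(pe^{-\ell})^{1/2}+\Big(z\int_0^1e^{-s\ell}ds\Big)^{1/2}. \tag{3.6}$$

We have $(1+\ell)_+e^{-\ell}\le1$. We also have $(1+\ell)_+\int_0^1e^{-s\ell}ds\le2$, because the integral is at most $e^{-\ell}$ for $\ell\le0$ and at most $\min(1,1/\ell)$ for $\ell>0$. Multiplying (3.6) by $(1+\ell)_+^{1/2}$ therefore gives

$$(1+\ell)_+^{1/2}\le\sqrt p+\sqrt{2z}.$$

By Minkowski's inequality and (3.5),

$$\int(1+\ell)\,d\pi\le\Big(1+r\sqrt{B(r)I(\nu)/2}\Big)^2 .$$

The marginals of $\pi$ are dominated by $\nu$ and $\nu'$ and miss mass at most $\theta$. Moreover $\log g\in L^1(\nu)$ and $\log g'\in L^1(\nu')$. So the left side tends to $1+H(\nu)-H(\nu')$ as $\theta\to0$. Finally let $r\downarrow\rho$. ∎

**Remark 3.1.** The HWI inequality [14] bounds the left side of (3.4) by $\rho\sqrt{I(\nu)}+L\rho^2/2T$. The second term does not vanish with $I(\nu)$. It represents the energy $L\rho^2/2$, which is the most that can be gained within distance $\rho$ of a critical point. That inequality therefore cannot show that a neighbouring well has been found. The right side of (3.4) tends to zero with $I(\nu)$ for every $\rho$.

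**Theorem 3.2.** *Assume (3.1). Let $\pi_0$ be a measure on $\{|x-y|\le\rho\}$ whose two marginals are at most $\mu$. Then, for every locally Lipschitz $\varphi$,*

$$\int(\varphi(x)-\varphi(y))_+^2\,d\pi_0\le\rho^2B(\rho)\int|\nabla\varphi|^2d\mu . \tag{3.7}$$

*Proof.* By truncation and Fatou's lemma we may assume $\varphi$ bounded. Put $D=(\varphi(x)-\varphi(y))_+$ and $E=\int D^2d\pi_0$. Let $g\mu$ and $g'\mu$ be the marginals of $D\pi_0$. The function $g$ is bounded, and

$$\int g^2d\mu=\int g(x)D\,d\pi_0\le\Big(\int g^2d\mu\Big)^{1/2}E^{1/2}.$$

Hence $\int g^2d\mu\le E$, and likewise $\int g'^2d\mu\le E$. Take $\pi$ from Lemma 3.1. Then

$$\int g(x)^{1-s}g'(y)^s\,d\pi\le(1-s)\int g^2d\mu+s\int g'^2d\mu\le E. \tag{3.8}$$

Now $E=\int\varphi g\,d\mu-\int\varphi g'\,d\mu$, an expression that involves only the marginals. We can therefore estimate it with the new coupling:

$$E\le2\theta\sup|\varphi|+\int(\varphi(x)-\varphi(y))\,d\pi\le2\theta\sup|\varphi|+r\int_0^1\!\!\int|\nabla\varphi(x_s)|\,d\pi\,ds .$$

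By the Cauchy–Schwarz inequality, (3.3) and (3.8), the inner integral is at most $\big(B(r)\,E\int|\nabla\varphi|^2d\mu\big)^{1/2}$. Let $\theta\to0$ and $r\downarrow\rho$. ∎

**Remark 3.2.** Under (3.1), the number $1/8$ in $B$ cannot be lowered in either theorem, even at the price of a constant factor. Take $N=L=\rho=1$ and a small $\delta>0$. Let $f$ be smooth and even, with $f''\ge-1$ and quadratic growth. Let it equal $-x^2/2$ for $|x|\le\frac12-\delta$ and have its global minimizers in $(-\frac12,\frac12)$. Let $\varphi$ decrease smoothly from $1$ on $(-\infty,-\delta]$ to $0$ on $[\delta,\infty)$, and put $J=[-\frac12,-\delta]$.

As $T\to0$ we have $\mu(J)\to\frac12$, whereas $\int\varphi'^2d\mu=O(e^{-(1/8-\delta)/T})$. In (3.7), take for $\pi_0$ the image of $\mu|_J$ under $x\mapsto(x,-x)$. The left side tends to $\frac12$. In (3.4), take $\nu$ proportional to $\varphi^2\mu$ and reflect each point of $J$ with probability $\frac12$. The left side tends to $\log2$.

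*Proof of Theorem 2.1.* Let $\nu_s$ be the law of $\xi(s)$. By (2.1), $\mathbb Ef(\xi(0))\le f(x_0)+NT/2$. By (2.2), $Z\le e^{(b-f(x_0))/T}(2\pi T/m)^{N/2}$. The differential entropy of $\nu_0$ is $\frac N2\log(2\pi eT/L)$. Together these give $H(\nu_0)\le K$.

The entropy dissipation identity [20, §11.2] reads

$$H(\nu_s)+T\int_0^sI(\nu_{s'})\,ds'=H(\nu_0).$$

By parabolic regularity, $d\nu_s/d\mu$ is positive, and it and its gradient are continuous on $[t,2t]\times\mathbb R^N$. So $g=d\nu/d\mu$ is positive and $C^1$. Convexity of $H$ and $I$ gives

$$H(\nu)\le K,\qquad I(\nu)\le\frac K{Tt}.$$

Thus $\rho^2B(\rho)I(\nu)\le\Lambda^2$, and (i) follows from Theorem 3.1.

For (ii), let $A=\{x:f(S(x))\le f(x)-c\}$ and $\vartheta=Me^{-c/T}$. We may assume $\vartheta\le1$. For $\psi\ge0$,

$$\int_A\psi(S(x))\,d\mu\le\frac{e^{-c/T}}Z\int\psi(S(x))\,e^{-f(S(x))/T}dx\le\vartheta\int\psi\,d\mu .$$

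So Theorem 3.2 applies to the image of $\mu|_A$ under $x\mapsto(x,S(x))$. With $u=\sqrt g$ and norms in $L^2(\mu|_A)$, we get

$$\sqrt{\nu(A)}=\|u\|\le\|u\circ S\|+\|(u-u\circ S)_+\|\le\sqrt\vartheta+\Lambda/2. \qquad ∎$$

## 4. The first nonzero eigenvalue

The spectral gap of the Fokker–Planck operator of (1.1) is

$$\lambda_1=\inf_\varphi\frac{T\int|\nabla\varphi|^2d\mu}{\operatorname{Var}_\mu\varphi},$$

where $\varphi\in L^2(\mu)$ is locally Lipschitz and nonconstant. For one-dimensional double wells it is estimated in [1, Appendix A2] by means of the barrier height. We give estimates that hold for all $N$ and $T$ with absolute constants.

Let $A^\rho$ be the closed $\rho$-neighbourhood of a compact set $A$, and put

$$\gamma(\rho)=\inf\Big\{\frac{\mu(A^\rho)}{\mu(A)}-1:\ A\text{ compact},\ 0<\mu(A)\le\tfrac12\Big\}\in[0,1].$$

**Theorem 4.1.** *Assume (3.1), and let $\rho>0$.*

*(i) Let $P$ be any Markov kernel that leaves $\mu$ invariant and has steps of length at most $\rho$. Then, for locally Lipschitz $\varphi$,*

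$$\tfrac12\iint(\varphi(x)-\varphi(y))^2\,\mu(dx)P(x,dy)\le\rho^2B(\rho)\int|\nabla\varphi|^2d\mu .$$

*In particular, a Poincaré or logarithmic Sobolev inequality for $P$ implies the same inequality for the gradient form, with the constant multiplied by $\rho^2B(\rho)$.*

*(ii) With $\gamma=\gamma(\rho)$,*

$$\frac{T\gamma^2}{16\rho^2}\,e^{-L\rho^2/8T}\le\lambda_1\le\frac{2T\gamma}{(1-\gamma)\rho^2}. \tag{4.1}$$

*Proof.* For (i), apply Theorem 3.2 to $\varphi$ and to $-\varphi$.

For the lower bound in (ii) we use Strassen's form of the marriage theorem [21]. If two finite measures satisfy $\alpha(A)\le\alpha'(A^\rho)$ for all compact $A$, then some measure on $\{|x-y|\le\rho\}$ has first marginal $\alpha$ and second marginal at most $\alpha'$.

Let $\varphi$ have median zero. By the definition of $\gamma$, the theorem applies to $\alpha=\mu|_{\{\varphi>0\}}$ and $\alpha'=\mu/(1+\gamma)$. Use the resulting measure in Theorem 3.2, together with $\varphi_+(x)\le\varphi_+(y)+(\varphi_+(x)-\varphi_+(y))_+$. With norms in $L^2(\mu)$, this gives

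$$\|\varphi_+\|\le(1+\gamma)^{-1/2}\|\varphi_+\|+\rho\sqrt{B(\rho)}\,\|\nabla\varphi_+\| .$$

On $[0,1]$ we have $1-(1+\gamma)^{-1/2}\ge\gamma/4$. Hence $\gamma^2\|\varphi_+\|^2\le16\rho^2B(\rho)\|\nabla\varphi_+\|^2$. Adding the same inequality for $\varphi_-$ proves the lower bound.

The upper bound is the classical argument of Gromov and Milman [22]. Suppose that $\mu(A^\rho)=(1+\gamma')\mu(A)$, with $\gamma'<1$ and $0<\mu(A)\le\frac12$. The function $\varphi=(1-\operatorname{dist}(\cdot,A)/\rho)_+$ satisfies

$$\int|\nabla\varphi|^2d\mu\le\frac{\gamma'\mu(A)}{\rho^2},\qquad\operatorname{Var}_\mu\varphi\ge\mu(A)\big(1-\mu(A^\rho)\big)\ge\frac{(1-\gamma')\mu(A)}2 .$$

Let $\gamma'\downarrow\gamma$. If $\gamma=1$ there is nothing to prove. ∎

E. Milman [23] derives dimension-free isoperimetry under (3.1) from Gaussian concentration, provided the concentration is strong enough to overcome the negative curvature. The lower bound in (4.1) uses the expansion of all sets of measure at most $\frac12$, at a single distance, and has no such threshold. It implies that the gap survives bounded displacements of the measure.

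**Corollary 4.1.** *Assume (3.1). Let $\mu_0$ be an absolutely continuous probability measure with $\operatorname{Var}_{\mu_0}\varphi\le C_0\int|\nabla\varphi|^2d\mu_0$ for all Lipschitz $\varphi$. If $W_\infty(\mu,\mu_0)\le R$, then*

$$\lambda_1\ge\frac{T}{64\rho^2B(\rho)},\qquad \rho=2R+\sqrt{2C_0}.$$

*Proof.* Put $\rho_0=\sqrt{2C_0}$. The test function above shows that $\mu_0(A'^{\rho_0})\ge\frac32\mu_0(A')$ for compact $A'$ with $\mu_0(A')\le\frac12$.

Let $A$ be compact with $\mu(A)\le\frac12$. Since $\mu_0(A^R)\ge\mu(A)$, there is a compact $A'\subset A^R$ with $\mu_0(A')=\mu(A)$. Then $\mu(A^\rho)\ge\mu_0(A'^{\rho_0})\ge\frac32\mu(A)$. Thus $\gamma(\rho)\ge\frac12$, and (4.1) applies. ∎

## 5. Numerical integration

We use the basic step of [1] with constant coefficients. Draw $\tau$ uniformly from $[t,2t]$, and draw $\xi_0$ with the law of $\xi(0)$. Set $h=\tau/n$ and $\Delta=\varepsilon\sqrt h$, and iterate

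$$\xi_{k+1}=\xi_k-hN\,\frac{f(\xi_k+\Delta r_k)-f(\xi_k)}\Delta\,r_k+\varepsilon\sqrt h\,u_k . \tag{5.1}$$

Here the $r_k$ are uniform on the unit sphere, the $u_k$ are standard Gaussian vectors, and all are independent. The output is $\xi_n$, at a cost of $2n$ values of $f$.

The error of the random gradient is large but nearly centred, and the Gaussian noise hides it to first order. This effect is used for stochastic gradients in [24].

**Proposition 5.1.** *Assume (2.1), (2.2), and let $0<\delta<1$. Put*

$$\Gamma=\frac2\delta\Big(\frac bT+N+2NLt\Big),\qquad n=\Big\lceil\big(50N^2\Gamma(1+Lt)/\delta\big)^2\Big\rceil .$$

*Then the laws of $\xi_n$ and $\xi(\tau)$ differ by at most $\delta$ in total variation.*

*Proof.* Condition on $\tau$. Put $a=Lh$ and $G^2=\varepsilon^2L\Gamma$, and let $\mathcal G=\{|\nabla f|\le G\}$. The choice of $n$ ensures $4N^2\Gamma a\le1$.

*The diffusion stays in $\mathcal G$.* By Itô's formula, $f(\xi(s))-\inf f+TNL(2t-s)$ is a nonnegative supermartingale on $[0,2t]$. Its initial mean is at most $b+NT/2+2TNLt$. Since $|\nabla f|^2\le2L(f-\inf f)$, we have $f-\inf f>T\Gamma$ outside $\mathcal G$. By the maximal inequality, the diffusion leaves $\mathcal G$ with probability at most $\delta/2$.

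*One step.* Fix $x\in\mathcal G$. Let $P_x$ be the transition law of (1.1) over time $h$, and let $Q_x$ be that of (5.1). Let $E_x$ be the Gaussian law with mean $x-h\nabla f(x)$ and covariance $\varepsilon^2h\,\mathrm{Id}$. Girsanov's formula gives

$$\mathrm{KL}(E_x\|P_x)\le\frac{L^2}{2\varepsilon^2}\int_0^h(s^2G^2+\varepsilon^2Ns)\,ds=\frac{\Gamma a^3}6+\frac{Na^2}4 .$$

Let $\zeta$ be the random gradient in (5.1) minus $\nabla f(x)$. We have $N\,\mathbb E\,r_kr_k^{\mathsf T}=\mathrm{Id}$, and the difference quotient has error at most $L\Delta/2$. Hence $|\mathbb E\zeta|\le NL\Delta/2$ and $|\zeta|\le2NG$. If $\zeta'$ is an independent copy of $\zeta$, a Gaussian integration gives

$$\chi^2(Q_x\|E_x)=\mathbb E\exp\big(h\langle\zeta,\zeta'\rangle/\varepsilon^2\big)-1\le\frac{N^2a^2}4+16N^4\Gamma^2a^2 .$$

Here we used $e^y\le1+y+y^2$ for $|y|\le1$.

Let $d^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $d$ is a metric, $2d^2\le\mathrm{KL}\le\chi^2$, and total variation is at most $\sqrt2\,d$. It follows that

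$$d^2(P_x,Q_x)\le\omega:=17N^4\Gamma^2a^2 .$$

*All steps.* Let $Q'$ equal $Q$ on $\mathcal G$ and $P$ elsewhere. Integrating backwards from the last step shows that the $n$-step path laws of $P$ and $Q'$ satisfy $d^2\le1-(1-\omega)^n\le n\omega$. By the choice of $n$,

$$n\omega\le68N^4\Gamma^2(Lt)^2/n\le\delta^2/32 .$$

So these path laws differ by at most $\delta/4$ in total variation. The chains $Q$ and $Q'$ can be coupled to agree until they leave $\mathcal G$, which happens with probability at most $\delta/2+\delta/4$. The total error is at most $\delta$. ∎

*Proof of Theorem 2.2(i).* Take $t=K\rho^2B(\rho)/(T\eta)$, so that $\Lambda^2=\eta$. By Theorem 2.1(ii), $\xi(\tau)$ is $(\rho,\eta/2)$-stable. Proposition 5.1 with $\delta=\eta/2$ shows that $\xi_n$ is $(\rho,\eta)$-stable. The bound on $2n$ follows from

$$\Gamma\le8NK(1+Lt)/\eta,\qquad1+Lt\le K(1+L\rho^2/T)B(\rho)/\eta. \qquad ∎$$

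We have not tried to optimize the polynomial factor.

## 6. A lower bound for all methods

We hide a well in a random direction, in the manner of the classical lower bounds [7].

*Proof of Theorem 2.2(ii).* Dividing $f$ and $L$ by $T$, we may assume $T=1$. Put

$$\lambda=c_0L,\qquad\sigma=\min\big(\rho,\sqrt{N/\lambda}\big),\qquad R=4\sqrt{N/\lambda}\ge4\sigma .$$

We shall prove that

$$n+1\ge\tfrac14e^{\lambda\sigma^2/4608}. \tag{6.1}$$

This suffices, since $\lambda\sigma^2=\min(c_0L\rho^2,N)$. We may assume $\lambda\sigma^2\ge4$, for otherwise (6.1) is trivial.

Fix smooth functions $\psi,\chi$ with values in $[0,1]$. Let $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac34,\infty)$. Let $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. For a unit vector $v$ define

$$f_v(x)=\tfrac\lambda2|x|^2-2\lambda\sigma^2\,\psi\big(\langle v,x\rangle/\sigma\big)\,\chi\big(|x|/R\big).$$

Since $R\ge\sigma$, the Hessian has norm at most an absolute multiple of $\lambda$. So (2.1) holds for a suitable absolute $c_0\le1$. Condition (2.2) holds with $x_0=0$, $m=\lambda$ and $b=2N$.

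Let $X$ be the output on $f_v$. We test its stability with two rules.

The translation $x\mapsto x+\sigma v$ has compression $1$. When $|x|\le R$ and $|\langle v,x\rangle|\le\sigma/4$, it lowers $f_v$ by at least $2\lambda\sigma^2-\frac34\lambda\sigma^2\ge\lambda\sigma^2$. So $X$ lies in this set with probability at most $2e^{-\lambda\sigma^2}+\frac18$.

The second rule sends $x$ to $x-\sigma x/|x|$ when $|x|>R$, and fixes all other points. Put $s=\sigma\sqrt{N\lambda}\ge\lambda\sigma^2$. For $|x|>R$ the rule lowers $f_v$ by at least $\lambda\sigma R-\frac52\lambda\sigma^2\ge\frac32s$. On that region it is injective, with Jacobian

$$(1-\sigma/|x|)^{N-1}\ge e^{-2N\sigma/R}=e^{-s/2}.$$

Its compression is therefore at most $2e^{s/2}$, and $\mathbb P\{|X|>R\}\le4e^{-s}+\frac18$.

These two probabilities sum to less than $\frac12$. Hence, with probability at least $\frac12$, $X$ belongs to

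$$C_v=\{x:\ |x|\le3R,\ |\langle v,x\rangle|\ge\sigma/4\}.$$

Outside the closed set $C_v$, the function $f_v$ equals $\frac\lambda2|x|^2$. Run the algorithm on this quadratic with the same random seed. If its queries and its output all avoid $C_v$, then the run on $f_v$ is identical and $X\notin C_v$.

Now take $v$ uniform on the sphere. By the spherical cap bound [25, Lemma 2.2], any fixed point lies in $C_v$ with probability at most

$$2\exp\Big(-\frac N2\Big(\frac\sigma{12R}\Big)^2\Big)=2e^{-\lambda\sigma^2/4608}.$$

A union bound over the $n+1$ points proves (6.1). ∎

## 7. Test problems

Stability gives a global statement whenever some rule improves every point outside a target set. The method does not need to know the rule.

**Proposition 7.1.** *Assume (2.1), (2.2), and let $0<\eta<1$. Suppose that a rule of reach $\rho$ and compression $M\ge1$ lowers $f$ by at least $c>0$ at every point outside a Borel set $U$. Take $T=c/\log(3M/\eta)$. Then (5.1) returns a point of $U$ with probability at least $1-\eta$. The number of function values is at most $(3M/\eta)^{L\rho^2/2c}$ times a fixed polynomial in $N$, $K$, $L\rho^2/T$ and $1/\eta$.*

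*Proof.* A $(\rho,\eta/3)$-stable point lies outside $U$ with probability at most $2Me^{-c/T}+\eta/3=\eta$. Apply Theorem 2.2(i). ∎

Consider now a chain function

$$\tilde f(y)=\sum_{i=1}^{N-1}f_i(y_i,y_{i+1}),\qquad f_i\in C^3 .$$

Suppose that there are constants $a>0$ and $D\ge1$ such that:

- (a) all partial derivatives of the $f_i$ of orders two and three are bounded by $D$;
- (b) $\tilde f(y)\ge\tilde f(0)+\frac a2|y|^2$ for all $y$;
- (c) $\operatorname{sign}(y_i)\,\partial_i\tilde f(y)\ge1$ whenever $|y_i|\ge D$.

The coupling need not be weak, and there may be exponentially many local minima.

**Proposition 7.2.** *Let $f(x)=\tilde f(O(x-x^*))$, where $\tilde f$ satisfies (a)–(c) and $O$ is orthogonal. Suppose that $a$, $D$, a point $x_0$ and a bound $R\ge|x_0-x^*|$ are given, but not $O$. With probability at least $1-\eta$, the scheme (5.1) finds a point from which gradient descent with step $1/(4D)$ converges geometrically to the global minimizer $x^*$. It uses at most $(2N(1+R)/\eta)^{C(a,D)}$ values of $f$.*

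*Proof.* Constants in this proof depend only on $a$ and $D$. The Hessian of $\tilde f$ is tridiagonal with absolute row sums at most $L=4D$, so (2.1) holds. By (b), condition (2.2) holds with $m=a/2$ and $b=LR^2$. Reach, compression and gradient descent are unaffected by the change of coordinates, so we work with $y$.

*The target set.* The matrix $A=\mathrm{Id}-\nabla^2\tilde f(0)/L$ is tridiagonal and has norm at most $1-a/L$. Each row of $A^k$ has at most $2k+1$ nonzero entries, so

$$\|A^k\|_{\infty\to\infty}\le\sqrt{2k+1}\,(1-a/L)^k .$$

Fix $k$ making this at most $\frac14$. By (a), for $\|y\|_\infty\le1$ the result of $k$ descent steps differs from $A^ky$ by $O(\|y\|_\infty^2)$ in the maximum norm. Hence, for some constant $r\in(0,1]$, these $k$ steps halve $\|y\|_\infty$ on $U=\{\|y\|_\infty\le r\}$. Descent thus converges geometrically from every point of $U$.

*The rule.* Let $y\notin U$. If some $|y_i|\ge D+1$, then by (c) a unit step in that coordinate lowers $\tilde f$ by at least $1$.

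Otherwise choose $i$ with $|y_i|>r$. Let $J_k=\{j:|j-i|\le k\}$ and $w_k=\sum_{j\in J_k}y_j^2$. Then

$$r^2\le w_k\le(2k+1)(D+1)^2 .$$

Put $\theta=(a/4L)^2$. Since $w_k$ cannot keep growing geometrically, there is a constant $k_0$ such that $w_{k+1}\le(1+\theta)w_k$ for some $k\le k_0$. Write $y=y'+y''$, where $y'$ is the restriction of $y$ to $J_k$. Then

$$\tilde f(y)-\tilde f(y'')=\tilde f(y')-\tilde f(0)+\int_0^1\!\!\int_0^1\big\langle y',\nabla^2\tilde f(sy'+s'y'')\,y''\big\rangle\,ds\,ds' .$$

Only the coordinates of $y''$ in $J_{k+1}\setminus J_k$ contribute to the scalar product. Its modulus is therefore at most $L\sqrt\theta\,w_k=aw_k/4$. By (b),

$$\tilde f(y)-\tilde f(y'')\ge ar^2/4 .$$

Round $y'$ to a vector $v$, supported on $J_k$, on a grid of constant mesh. Since $|\partial_j\tilde f(z)|\le L\|z\|_\infty$, a fine enough mesh gives $\tilde f(y)-\tilde f(y-v)\ge ar^2/8$.

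In all we have used $O(N)$ translations of bounded length. Choosing the best of them at each point gives a rule of bounded reach and compression $O(N)$, which gains a constant outside $U$. Proposition 7.1 completes the proof. ∎

**Example 7.1.** Let $\chi\ge0$ be smooth and compactly supported, with $\chi(s)=s^2$ for $|s|\le11$. The function

$$\tilde f(y)=|y|^2+10\sin^2\pi y_1+10\sum_{i=1}^{N-1}\chi(y_i)\sin^2\pi y_{i+1}$$

satisfies (a)–(c) with constants independent of $N$. Put $y_i=x_i-1$. In the region $|x_i|\le10$ this is, up to the factor $\pi/N$, the Levy–Montalvo function of [1, Appendix A3, Problems 26–28], for which [1] reports about $10^N$ local minima. The penalty outside that region has been changed so that (2.1) holds.

## 8. Conclusions

Under (2.1) and (2.2), equation (1.1) reaches a state that moves of length $\rho$ cannot appreciably improve without paying in entropy. The time needed is $e^{L\rho^2/8T}$ times a polynomial, however many local minima $f$ has. For finding stable points with $L\rho^2/T\le N$, exponential dependence on $L\rho^2/T$ is necessary for every method.

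The result gives a global minimizer only when improving moves of bounded length and moderate compression exist, as in Section 7. It does not cover a narrow well far from all others. The two test problems of [1] on which that program always failed are of this kind.

We have treated one trajectory at constant temperature. The branching, step rejection and rescaling used in [1] are not analysed here. The best constant in the exponent, over all algorithms, also remains open.
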